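\documentclass{llncs}
\usepackage{amsmath}

\newcommand{\one}{{\tt 1}}
\newcommand{\nil}{{\tt nil}}
\newcommand{\sh}{{\uparrow}}
\newcommand{\id}{\mathit{id}}
\newcommand{\src}{\mathit{src}}
\newcommand{\tgt}{\mathit{tgt}}
\newcommand{\rd}{\mathit{rd}}
\newcommand{\wri}{\mathit{wr}}
\newcommand{\val}[1]{[\![#1]\!]}

\begin{document}
\title{A Direct Proof that Unification Modulo $\sigma$\\ Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{definition}
The terms and substitutions of the $\lambda\sigma$-calculus
\cite{ACCL,DHK} are
\[
a ::= \one \mid X \mid (a~a') \mid \lambda a \mid a[s]
\qquad\qquad
s ::= \id \mid \sh \mid a.s \mid s \circ s'
\]
and the index $k+1$ abbreviates $\one[\sh^{k}]$. The congruence
$=_{\sigma}$ is generated by
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
(a~a')[s] = (a[s]~a'[s]) & a[\id] = a & \one[a.s] = a\\
(\lambda a)[s] = \lambda (a[\one.(s \circ \sh)]) & \id \circ s = s
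  & \sh \circ (a.s) = s\\
a[s][s'] = a[s \circ s'] & s \circ \id = s & \one[s].(\sh \circ s) = s\\
(s \circ s') \circ s'' = s \circ (s' \circ s'') & \one.\sh = \id
  & (a.s) \circ s' = a[s'].(s \circ s')
\end{array}
\]
A {\em solution} of the {\em $\sigma$-unification problem} $a = a'$ is
a first order replacement $\theta$ of variables by terms such that
$\theta a =_{\sigma} \theta a'$. In the typed calculus, each variable
has a sort, made of a context and a type, and $\theta$ must preserve
sorts. We treat the typed and the untyped calculus together.
\end{definition}

\begin{definition}
A {\em tree} is an index, the leaf $\bot$, or an application $(t~t')$
of two trees. If $\rho = (\rho_{1}, \rho_{2}, \ldots)$ is a sequence of
trees, $t\rho$ is obtained from $t$ by replacing simultaneously each
index $k$ by $\rho_{k}$. The {\em value} of a term is a tree, and that
of a substitution is a sequence of trees:
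\begin{gather*}
\val{\one} = \one, \qquad
\val{X} = \val{\lambda a} = \bot, \qquad
\val{(a~a')} = (\val{a}~\val{a'}), \qquad
\val{a[s]} = \val{a}\val{s},\\
\val{\id}_{k} = k, \qquad
\val{\sh}_{k} = k+1, \qquad
\val{s \circ s'}_{k} = \val{s}_{k}\val{s'},\\
\val{a.s} = (\val{a}, \val{s}_{1}, \val{s}_{2}, \ldots).
\end{gather*}
\end{definition}

\begin{proposition}\label{value}
If $a =_{\sigma} a'$ then $\val{a} = \val{a'}$.
\end{proposition}

\begin{proof}
Values are defined compositionally, so it suffices to check the twelve
equations. In the one for $\lambda$, both sides have the value $\bot$.
The others follow by unfolding the definition, using $t\val{\id} = t$
and $(t\rho)\rho' = t(\rho_{1}\rho', \rho_{2}\rho', \ldots)$, which
hold by induction on $t$. \qed
\end{proof}

\begin{definition}
A {\em queue machine} has a finite set of {\em states}, including
$q$ and $h$, a finite set of {\em letters}, including $b$ and $\#$, and
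a finite set of {\em instructions}. Each instruction $i$ has two states
$\src(i)$, $\tgt(i)$ and two letters $\rd(i)$, $\wri(i)$. For every
word of letters $w$, it allows the step
\[
(\src(i),\ \rd(i)\,w) \longrightarrow (\tgt(i),\ w\,\wri(i)).
\]
Thus the length of the queue never changes. The machine {\em succeeds}
if, for some $m \geq 0$, it can reach the state $h$ from $(q, b^{m}\#)$.
\end{definition}

\begin{proposition}\label{queue}
Success of queue machines is undecidable.
\end{proposition}

\begin{proof}
We reduce the halting problem. Let $M$ be a deterministic Turing
machine whose tape is infinite to the right and initially filled with
the blank $b$, and whose head starts on the first cell and never falls
off the left end. Let $A$ consist of the tape symbols, a separator
$\#$, and the pairs (state, symbol), which mark the position of the
head. Call such a pair {\em final} if its state is the halting state.

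Given $m \geq 0$, run $M$ on the first $m+1$ cells only. If the head
leaves them, it vanishes. Once it has vanished or halted, nothing
changes any more. The successive configurations are words $C_{0},
C_{1}, \ldots$ of length $m+1$, where $C_{0} = e\,b^{m}$ and $e$ is the
pair (initial state, $b$). Write
\[
c_{0}c_{1}c_{2}\ldots = \#\,C_{0}\,\#\,C_{1}\,\#\,C_{2}\ldots
\]
Then $M$ halts if and only if, for some $m$, some $c_{j}$ is final. The
next content of a cell is determined by that cell and its two
neighbours. So the table of $M$ gives a function $\delta : A^{3}
\rightarrow A$, independent of $m$, with $\delta(c,\#,c') = \#$ and
\[
c_{j+m+2} = \delta(c_{j-1}, c_{j}, c_{j+1}) \qquad (j \geq 1).
\]

Take the queue machine whose letters are the elements of $A$, whose
states are $h$ and the elements of $A^{2}$, with $q = (\#,e)$, and
whose instructions are the elements of $A^{3}$. The instruction
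$(c,c',c'')$ has source $(c,c')$, reads $c''$ and writes
$\delta(c,c',c'')$. Its target is $h$ if $c'$ is final, and $(c',c'')$
otherwise. By induction on $j$, after $j$ steps from $(q, b^{m}\#)$
this machine is in
\[
((c_{j},c_{j+1}),\ c_{j+2} \ldots c_{j+m+2}),
\]
unless it has reached $h$. From there it moves to $h$ exactly when
$c_{j+1}$ is final. Hence it succeeds if and only if $M$ halts. \qed
\end{proof}

\begin{definition}
Given a queue machine, identify its instructions with the indices $2,
\ldots, n$. Identify its states, its letters and two more symbols
$\nil$ and $f$ with pairwise distinct indices $n+1, \ldots, N$.

Write $a :: a'$ for $((f~a)~a')$, associating to the right. For a word
of indices $w = k_{1} \ldots k_{l}$, write $w :: a$ for $k_{1} :: \cdots
:: k_{l} :: a$, which is $a$ when $w$ is empty. For $\varphi$ among
$\src, \tgt, \rd, \wri$, let $\overline{\varphi}$ be the substitution
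$\varphi(2). \cdots .\varphi(n).\sh^{n}$. Consider the following
equations in the variables $U$, $X$, $Y$:
\begin{align}
b :: U[\nil.\sh] &= U[(b :: \nil).\sh] \label{blanks}\\
q :: X[\nil.\overline{\tgt}] &= X[(h :: \nil).\overline{\src}]
  \label{states}\\
U[(\# :: X[\nil.\overline{\wri}]).\sh] &= X[Y.\overline{\rd}]
  \label{letters}
\end{align}
The problem $P$ is the single equation $L_{1} :: L_{2} :: L_{3} = R_{1}
:: R_{2} :: R_{3}$ made of their left and right hand sides.
\end{definition}

\begin{remark}\label{typing}
The substitution $a.\sh$ replaces $\one$ by $a$. The substitution
$a.\overline{\varphi}$ replaces $\one$ by $a$ and each instruction $i$
by $\varphi(i)$. Both leave all the other indices unchanged.

Let $o$ be an atomic type, and let $\Gamma$ be the context of length
$N$ giving the type $o \rightarrow o \rightarrow o$ to $f$ and the type
$o$ to the other indices. When $a$ has type $o$ in $\Gamma$, both
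substitutions go from $\Gamma$ to $\Gamma$. So $P$ is well typed, of
type $o$ in $\Gamma$, when $U$, $X$ and $Y$ have the sort $(\Gamma, o)$.
\end{remark}

\begin{proposition}\label{complete}
If the machine succeeds, then $P$ has a solution that preserves sorts.
\end{proposition}

\begin{proof}
Let $r$ be the word of the instructions used in a run from $(q,
b^{m}\#)$ to $(h, v)$. Applying the four maps to $r$ symbol by symbol,
we have
\[
b\,b^{m} = b^{m}\,b, \qquad
q\,\tgt(r) = \src(r)\,h, \qquad
b^{m}\,\#\,\wri(r) = \rd(r)\,v.
\]
Indeed, both sides of the second identity list the states of the run,
and both sides of the third list the letters that are ever in the
queue, in order of arrival. Put
\[
\theta U = b^{m} :: \one, \qquad \theta X = r :: \one, \qquad
\theta Y = v :: \nil.
\]
These terms have type $o$ in $\Gamma$. Moreover $(\theta U)[a.\sh]
=_{\sigma} b^{m} :: a$ and $(\theta X)[a.\overline{\varphi}] =_{\sigma}
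\varphi(r) :: a$. So $\theta$ turns (\ref{blanks}), (\ref{states}) and
(\ref{letters}) into the three identities above, with each side
followed by $\nil$. \qed
\end{proof}

\begin{proposition}\label{shape}
Let $\rho$ send $\one$ to a tree of the form $d :: d'$, send $f$ to
$f$, and send every other index to an index different from $f$. If
$t\rho = k :: z$, where $k$ is an index, then either $t = \one$, or $t
= i :: t'$ where $i$ is an index different from $\one$, $\rho_{i} = k$
and $t'\rho = z$.
\end{proposition}

\begin{proof}
Suppose $t \neq \one$. The leaves other than $\one$ are sent to leaves,
so $t = (t_{0}~t')$ with $t_{0}\rho = (f~k)$ and $t'\rho = z$. No leaf
is sent to $(f~k)$, so $t_{0} = (t_{1}~i)$ with $t_{1}\rho = f$ and
$i\rho = k$. Only an index different from $\one$ can be sent to an
index, and only $f$ is sent to $f$. \qed
\end{proof}

\begin{proposition}\label{sound}
If $P$ has a solution, typed or not, then the machine succeeds.
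\end{proposition}

\begin{proof}
For trees $t$ and $d$, write $t\{d\}$ for $t$ with $\one$ replaced by
$d$, and $t\{d,\varphi\}$ for $t$ with, simultaneously, $\one$ replaced
by $d$ and each instruction $i$ by $\varphi(i)$. Let $\theta$ be a
solution, and let $u$, $x$, $y$ be the values of $\theta U$, $\theta
X$, $\theta Y$. By Proposition~\ref{value}, and since $::$ is injective
on trees, $\val{\theta L_{j}} = \val{\theta R_{j}}$ for $j = 1, 2, 3$.

Equation (\ref{blanks}) gives $b :: u\{\nil\} = u\{b :: \nil\}$. By
Proposition~\ref{shape}, either $u = \one$, or $u = b :: u'$ with
$u'\{b :: \nil\} = u\{\nil\} = b :: u'\{\nil\}$. This is the same
equation for the smaller tree $u'$. By induction, $u = b^{m} :: \one$
for some $m$.

Equations (\ref{states}) and (\ref{letters}) now give, for $p = q$ and
$w = b^{m}\#$,
\[
p :: x\{\nil,\tgt\} = x\{h :: \nil,\src\}, \qquad
w :: x\{\nil,\wri\} = x\{y,\rd\}. \tag{$*$}
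\]
We show, by induction on the tree $x$, that whenever $(*)$ holds for a
state $p$ and a nonempty word of letters $w = c\,w'$, the machine can
reach $h$ from $(p,w)$. Proposition~\ref{shape}, applied to the first
equation, leaves two cases.
\begin{itemize}
\item
If $x = \one$, the first equation is $p :: \nil = h :: \nil$, so $p = h$.
\item
If $x = i :: x'$ for an index $i \neq \one$, compare the heads of the
lists in $(*)$. If $i$ were not an instruction, we would get $p = i$
and $c = i$, but states and letters are distinct. So $i$ is an
instruction, $p = \src(i)$ and $c = \rd(i)$, and the machine can step
from $(p,w)$ to $(\tgt(i), w'\,\wri(i))$. Comparing the tails gives
\begin{align*}
\tgt(i) :: x'\{\nil,\tgt\} &= x'\{h :: \nil,\src\},\\
w'\,\wri(i) :: x'\{\nil,\wri\} &= x'\{y,\rd\}.
\end{align*}
This is $(*)$ for $x'$ and the new state and queue, so the induction
hypothesis applies. \qed
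\end{itemize}
\end{proof}

\begin{corollary}
Unification modulo $\sigma$ is undecidable, in the typed and in the
untyped calculus. This already holds for a single equation without
$\lambda$, well typed in a second order context, with three variables,
where the variables and the entries of the explicit substitutions all
have an atomic type.
\end{corollary}

\begin{proof}
The problem $P$ is computable from the queue machine and has this form
by Remark~\ref{typing}. By Propositions~\ref{complete} and \ref{sound},
in either calculus it has a solution exactly when the machine succeeds.
Proposition~\ref{queue} concludes. \qed
\end{proof}

\begin{remark}
The undecidability of $\sigma$-unification is due to Dowek
\cite{Dowek}. He translates second order unification into
$\lambda\sigma$ by the results of \cite{DHK}, shows that $\beta$ is not
needed on the translated problems, and applies Goldfarb's theorem
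\cite{Goldfarb}, whose proof rests on the unsolvability of Hilbert's
tenth problem. The last step can be replaced by the reduction of Levy
and Veanes \cite{LV,Veanes}, which starts from Turing machines and uses
ground rewriting and tree automata, or by that of Schubert
\cite{Schubert}, which starts from two-counter machines. The proof
above uses none of these results. It assumes only the undecidability of
the halting problem, and it needs neither the termination nor the
confluence of $\sigma$.

Several ingredients are borrowed. Equation (\ref{blanks}) is Goldfarb's
way of defining numerals. Checking a computation by comparing a list
with a shifted instance of itself is his way of defining
multiplication. The same idea underlies Plaisted's shifted pairing
\cite{Plaisted} and the reduction of Levy and Veanes, which is the
closest to ours. The trees are the model of de Bruijn terms (see
\cite{SST}) with all abstractions collapsed to one leaf.
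Proposition~\ref{queue} is the standard description of a Turing machine
by a local rule, and guessing the work space as a block of blanks is
also standard (see for instance \cite{Dudenhefner}).

The simplification comes from the queue of fixed length. The unknown
$X$ lists instructions rather than configurations, and a list of
instructions is a run as soon as its four renamings satisfy two word
identities. So there is no arithmetic to encode, and no configuration
whose well-formedness the equations must check.
\end{remark}

\end{document}
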